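# Time Delay Correlations for Wigner Matrices: From One Open Channel to a Number Proportional to the Matrix Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the autocorrelation function of the Wigner time delay in the bulk of the spectrum. The internal Hamiltonian is a real or complex $N\times N$ Wigner matrix with finite moments, and the $M$ channels have Gaussian amplitudes and bounded, possibly unequal, coupling constants. If the total coupling is $o(N)$, the answer is the threefold integral of Lehmann, Savin, Sokolov and Sommers (a twofold one in the complex case). The error is small compared with the peak value, however $M$ depends on $N$. If the total coupling is of order $N$, we obtain a closed formula which contains the fourth cumulant of the entries and corrects the earlier Gaussian result at first order in $M/N$. For general entries we require an absorption, which may be any fixed fraction of the level spacing. For the Gaussian orthogonal (unitary) ensemble the results also hold at real energies, provided three (two) coupling constants stay away from zero.

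## 1. Introduction

A wave scattered by a chaotic cavity or a compound nucleus stays in the interaction region for a time that depends irregularly on its energy. Following Wigner [1] and Smith [2], this time, averaged over the $M$ open channels, is $Q(E)=-(i/M)\,d\ln\det S/dE$. In resonance scattering the poles of $S$ are the eigenvalues of an $N\times N$ effective Hamiltonian $\mathcal H$, and $Q(E)$ is the value at $z=E$ of
$$Q(z)=-\frac2M\,\mathrm{Im}\,\mathrm{tr}\,(z-\mathcal H)^{-1}. \tag{1}$$
Taking $z=E+i\eta$ describes uniform absorption. The fluctuations are measured by
$$C_Q(E,\varepsilon)=\mathrm{Cov}\big(Q(z_1),Q(z_2)\big),\qquad z_{1,2}=E\pm\varepsilon/2+i\eta . \tag{2}$$

Lehmann, Savin, Sokolov and Sommers [3] calculated (2) for the Gaussian orthogonal ensemble (GOE) by the supersymmetry method of [4]. For equivalent channels they found a threefold integral at fixed $M$ and a separate saddle-point expression at fixed $m=M/N$. The calculation at fixed $M$ was extended to the unitary ensemble (GUE), to unequal channels and to the crossover between the two ensembles [5,6]. Its short-time expansion has been recovered from periodic orbits [7]. At a single energy much more is known about the distribution of delays [8,9]. A current review is [10].

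The supersymmetric results are expected to be universal, and this has been argued for invariant ensembles [11]. Their derivations, however, do not estimate the error of the saddle-point approximation. They also do not cover non-Gaussian independent entries. When $M$ grows with $N$, the normalized correlation function itself tends to zero, so that a relative error estimate is needed.

We treat these questions for Wigner matrices at bulk energies, with Gaussian channel amplitudes and bounded couplings. Theorem 1 proves the integral formula for every sequence of channel sets with total coupling $o(N)$. For Gaussian $H$ and fixed $M$ the formula is that of [3,5,6]; the proof, the universality and the uniformity in the channels are what we add. Theorem 2 gives the complete limit when the total coupling is of order $N$, including the one-sided contribution whose expression was omitted in [3]. Both theorems assume either an arbitrarily small absorption on the scale of the level spacing, or Gaussian $H$ with enough channels whose couplings stay away from zero. Along the way we obtain an exact formula at finite $N$ for the Lorentzian ensemble.

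The model is set out in sec. 2. Section 3 treats the resonance gap, the average delay and the narrow resonances. In sec. 4 zonal polynomials take the place of supersymmetry. The two theorems are stated, proved and discussed in sec. 5, and sec. 6 is a summary.

## 2. The Matrix Model

We take
$$\mathcal H=H-iYY^\dagger,\qquad Y=(\sqrt{\gamma_1}V_1,\dots,\sqrt{\gamma_M}V_M),\qquad 0<\gamma_c\le\gamma_{\max}. \tag{3}$$
The entries of the Hermitian matrix $H$ on and above the diagonal are independent and centred. The numbers $\sqrt NH_{jk}$, $j<k$, have a common law of variance one. They are real ($\beta=1$) or have i.i.d. real and imaginary parts ($\beta=2$). The numbers $\sqrt NH_{jj}$ have a common law of variance $d>0$. These laws do not depend on $N$ and have all moments finite. Put
$$\alpha=2/\beta,\qquad \kappa_4=N^2\langle|H_{12}|^4\rangle-1-\alpha .$$
The GOE and GUE have $d=\alpha$ and $\kappa_4=0$.

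The components of the vectors $V_c$ are independent centred Gaussians of variance $1/N$, real for $\beta=1$ and circular complex for $\beta=2$, and independent of $H$. We may therefore take $H$ diagonal when averaging over them. Both $M$ and the $\gamma_c$ may depend on $N$. The relevant scales are
$$\ell=1+\sum_c\gamma_c,\qquad w=\ell/N,$$
and $w$ is assumed bounded. Constants never depend on $N$, $M$ or the individual $\gamma_c$, and are uniform for $E$ in compact subsets of $(-2,2)$.

Write $\mathcal G=(z-\mathcal H)^{-1}$, $G=(z-H)^{-1}$, $s_N=N^{-1}\mathrm{tr}\,\mathcal G$ and $s_H=N^{-1}\mathrm{tr}\,G$. Let $s_{\rm sc}(z)$ be the root of $s+1/s=z$ with $|s|<1$, and $s_*=s_{\rm sc}(E+i0)$. The level density and the transmission coefficients are
$$\rho=\frac N\pi|\mathrm{Im}\,s_*|,\qquad T_c=\frac{4\gamma_c|\mathrm{Im}\,s_*|}{|1+i\gamma_cs_*|^2}\asymp\gamma_c . \tag{4}$$

We put $\delta X=X-\langle X\rangle$, $X^+=X$ and $X^-=\bar X$ (the adjoint for matrices). The symbol $\partial_1\partial_2^\pm$ denotes differentiation in $z_1$ and $z_2^\pm$. We write $X=O_{\rm m}(a)$ if every $L^p$ norm of $X$, $p<\infty$, is $O(a)$, and likewise $o_{\rm m}(a)$. An event is *negligible* if its probability is $O(\ell^{-D})$ for every $D$.

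Several elementary facts will be used for $\mathrm{Im}\,z>0$. The identity $-\mathrm{Im}\,\mathcal G=\mathcal G(\mathrm{Im}\,z+YY^\dagger)\mathcal G^\dagger$, which also holds with $\mathcal G$ and $\mathcal G^\dagger$ interchanged on the right, gives
$$\|\mathcal G\|\le\frac1{\mathrm{Im}\,z},\qquad \|\mathcal G\|_{HS}^2\le\frac{N|s_N|}{\mathrm{Im}\,z},\qquad \|\mathcal GY\|^2,\ \|Y^\dagger\mathcal G\|^2\le\|\mathcal G\|. \tag{5}$$
With $K=Y^\dagger GY$ one has $\det(z-\mathcal H)=\det(z-H)\det(1+iK)$ and $\mathrm{Im}\,K\le0$. Hence
$$\mathrm{tr}\,\mathcal G=\mathrm{tr}\,G+i\,\mathrm{tr}\,[(1+iK)^{-1}K'],\qquad\|(1+iK)^{-1}\|\le1,\qquad \|K'\|_{\rm tr}\le\|GY\|_{HS}^2 . \tag{6}$$
Let $\mathcal G^c$ be the Green's function without channel $c$, and $q_c=V_c^\dagger\mathcal G^cV_c$. Then $\mathcal G-\mathcal G^c$ has rank one, and
$$\mathcal GV_c=\frac{\mathcal G^cV_c}{1+i\gamma_cq_c},\qquad V_c^\dagger\mathcal G=\frac{V_c^\dagger\mathcal G^c}{1+i\gamma_cq_c}. \tag{7}$$
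Finally, $V_c^\dagger AV_c-N^{-1}\mathrm{tr}A=O_{\rm m}(\|A\|_{HS}/N)$ for a fixed matrix $A$.

We quote three results on the closed system.

* **Local law** [12]. For bounded $z$ with $\mathrm{Im}\,z\ge c/N$, the bounds $\max|G_{jk}|\le N^\epsilon$ and $|s_H-s_{\rm sc}|\le N^\epsilon/(N\,\mathrm{Im}\,z)$ hold with probability $1-O(N^{-D})$, for all $\epsilon,D>0$.
* **Universality at fixed energy** [13]. The rescaled levels of $H$ near $E$ converge in law to the sine process of the GOE or GUE.
* **Resolvent fluctuations** [14, Theorem 4.1]. If $\ell\ge N^\epsilon$ and the spectral parameters are as in Lemma 1, then $\langle s_H\rangle-s_{\rm sc}=O(1/\ell)$ and (9) holds.

The last result has to be supplemented for slowly growing $\ell$. We use loop equations, as was done for optimal local laws in [15] and at the microscopic scale in [16].

**Lemma 1.** *Let $\ell$ be any number in $[1,CN]$. Let $z,z_1,z_2\in E+w\mathcal K$, where $\mathcal K$ is a compact subset of the open upper half-plane. Then*
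$$\|s_H-s_{\rm sc}\|_{L^2}=O(\ell^{-1}),\qquad s_H-s_{\rm sc}=O_{\rm m}(\ell^{-3/4}). \tag{8}$$
*If $\ell\to\infty$, then*
$$N^2\langle\delta s_H(z_1)\,\delta s_H(z_2)^\pm\rangle=\partial_1\partial_2^\pm\Lambda^0\big(s_{\rm sc}(z_1)s_{\rm sc}(z_2)^\pm\big)+o(w^{-2}), \tag{9}$$
*where $\Lambda^0(\chi)=-\alpha\ln(1-\chi)+(d-\alpha)\chi+\frac12\kappa_4\chi^2$.*

*Proof.* Put $\Pi=s_H^2-zs_H+1$. Let $X$ be a polynomial in values $s_H(z_j)$, with $z_j$ or $\bar z_j$ in $E+w\mathcal K$. In $zs_H-1=N^{-1}\sum H_{jk}G_{kj}$, expand each $G_{kj}X$ to first order in $H_{jk}$. This gives
$$\langle\Pi X\rangle=\frac{\alpha-1}N\langle s_H'X\rangle-\frac\alpha{N^3}\sum_j\Big\langle\mathrm{tr}\,[G(z)G(z_j)^2]\frac{\partial X}{\partial s_H(z_j)}\Big\rangle+O(N^{-1/3}). \tag{10}$$
Indeed, by the local law all the derivatives with respect to entries are $O(N^\epsilon)$. A resolvent expansion shows that this persists when one entry is moved towards zero. The remainders thus total $O(N^{-1/2+\epsilon})$, and the diagonal variance contributes $O(N^{-1+\epsilon})$.

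Take $X=\Pi^{k-1}\bar\Pi^k$ and $a=\|\Pi\|_{L^{2k}}$. We have $|s_H'|/N\le C|s_H|/\ell$, $N^{-3}\mathrm{tr}|G|^3\le C|s_H|/\ell^2$ and $(1+|s_H|)^2\le C(1+|\Pi|)$. Hölder's inequality gives
$$a^{2k}\le C\ell^{-1}(1+a)^{1/2}a^{2k-1}+C\ell^{-2}(1+a)a^{2k-2}+CN^{-1/3},$$
so $a\le C/\ell+CN^{-1/(6k)}$. Now $\Pi=(s_H-s_{\rm sc})(s_H-1/s_{\rm sc})$, and the imaginary part of the second factor is at most $-c$. Thus $\|s_H-s_{\rm sc}\|_{L^{2k}}\le C/\ell$ for $\ell\le N^{1/(6k)}$. The quoted results give (8) in the remaining range.

It remains to prove (9) for $\ell\le N^{1/12}$, where we have the $L^4$ bound $C/\ell$. Take $z=z_1$ and $X=\delta s_H(z_2)^\pm$. The left side of (10) is $(2s_{\rm sc}(z_1)-z_1)\langle\delta s_H(z_1)X\rangle+O(\ell^{-3})$. The first term on the right is $O(\ell^{-3})$ by Cauchy's estimate. The second equals
$$\frac\alpha{N^2}\,\partial_2^\pm\,\frac{\langle s_H(z_1)-s_H(z_2^\pm)\rangle}{z_2^\pm-z_1}.$$
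Use $\langle s_H\rangle=s_*+o(1)$ and $2s_*-E=s_*-\bar s_*$. Up to $o(w^{-2})$, the left side of (9) is then $0$ for the upper sign and $-\alpha(z_1-\bar z_2)^{-2}$ for the lower sign. The right side has the same asymptotics. ∎

By Cauchy's formula, (8) also holds for the supremum over $E+w\mathcal K$, and each derivative costs a factor $1/w$.

## 3. Resonance Spectrum and Average Time Delay

For a fixed $L$ define
$$\mathcal D=\{|\mathrm{Re}\,z-E|\le Lw,\ 0\le\mathrm{Im}\,z\le Lw\},\qquad \mathcal D_+=\mathcal D\cap\{\mathrm{Im}\,z\ge1/(N\ell)\}.$$
A gap between the resonances and the real axis was found for many channels in [17]. We need it as a bound on the resolvent.

**Lemma 2.** *Let $\ell\to\infty$. Outside a negligible event, throughout $\mathcal D$,*
$$\|\mathcal G\|\le C/w,\qquad\|\mathcal G\|_{HS}^2\le CN/w,\qquad|s_N|\le C. \tag{11}$$
*On $\mathcal D_+$ these bounds also hold in the sense of $O_{\rm m}$. For $\mathrm{Im}\,z\ge cw$ both statements hold, with the same $\ell$, for any subset of the channels.*

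*Proof.* For a fixed matrix $A$, Chevet's inequality and Gaussian concentration [18] give the following bounds in $L^p$, with $C$ independent of $p\le\ell$:
$$\|AY\|\le C\big(N^{-1/2}\|A\|_{HS}+\sqrt w\|A\|\big),\qquad\|AY\|_{HS}\le C\sqrt w\|A\|_{HS}. \tag{12}$$
Taking $p=\ell$ shows that such bounds hold, with a larger constant, outside a negligible event.

Fix a real $x\in\mathcal D$ and a small $\theta>0$. By (8) we may assume $|s_H(x+i\theta w)|\le2$. Let $P$ project on the levels within $\theta w$ of $x$, and let $R$ equal $(x-H)^{-1}$ on the other levels and $0$ on these. Comparison with $G(x+i\theta w)$ gives
$$\mathrm{rank}\,P\le4\theta\ell,\qquad\|R\|\le\frac1{\theta w},\qquad\|R\|_{HS}^2\le\frac{4N}{\theta w},\qquad|\mathrm{tr}R|\le10N .$$

Outside a negligible event we then have
$$\|RY\|\le C_\theta w^{-1/2},\qquad\|Y^\dagger RY\|\le C_\theta,\qquad PYY^\dagger P\ge\tfrac w4P. \tag{13}$$
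The first bound is (12). For the second, the mean of $Y^\dagger RY$ is bounded. By Jensen's inequality its centred part is dominated in $L^p$ by $Y^\dagger RY-\tilde Y^\dagger R\tilde Y$, where $\tilde Y$ is an independent copy. This difference has the law of $Y^\dagger R\tilde Y+\tilde Y^\dagger RY$, to which we apply (12) twice. For the third, let $\psi$ be a unit vector. By Bernstein's inequality, $N|Y^\dagger\psi|^2$ is within a quarter of its mean $\ell-1$ with probability at least $1-2e^{-c\ell}$. A $\frac14$-net of the unit sphere in the range of $P$ has at most $9^{8\theta\ell}$ points, so it suffices to choose $\theta$ small.

Suppose now that $|\psi|=1$, $\phi=(x-\mathcal H)\psi$ and $|\phi|=tw$ with $t\le1$. The vector $u=Y^\dagger\psi$ satisfies $|u|^2=\mathrm{Im}\,\psi^\dagger\phi\le tw$. Moreover
$$(1-P)\psi=R(\phi-iYu),\qquad Y^\dagger P\psi=u-Y^\dagger R(\phi-iYu).$$
By (13), both $|(1-P)\psi|$ and $|P\psi|$ are at most $C_\theta\sqrt t$. Hence $t\ge c$, that is, $\|\mathcal G(x)\|\le C/w$. The bound persists in a disc of radius $cw$ about $x$. A bounded number of such discs, together with (5), covers $\mathcal D$.

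At $z_0=E+iw$ the other two bounds follow from (5), (6), (8) and (12), both outside a negligible event and in the sense of $O_{\rm m}$. The identity $\mathcal G(z)=\mathcal G(z_0)+(z_0-z)\mathcal G(z)\mathcal G(z_0)$ carries them to $z$. On $\mathcal D_+$ one always has $\|\mathcal G\|\le\ell^2/w$, so the negligible event does not affect moments. For $\mathrm{Im}\,z\ge cw$, (5) replaces the first part of the proof. ∎

The average delay is described by the analogue of the cubic equation of [3,17]:
$$s=s_{\rm sc}(\omega),\qquad\omega=z+\sigma(s),\qquad\sigma(u)=\frac1N\sum_cf_c(u),\qquad f_c(u)=\frac{i\gamma_c}{1+i\gamma_cu}. \tag{14}$$
For $\mathrm{Im}\,u\le0$ one has $|f_c|\le\gamma_c$ and $\mathrm{Im}f_c=|f_c|^2(\gamma_c^{-1}+|\mathrm{Im}\,u|)$. Also $f_c(u)-f_c(v)=f_c(u)f_c(v)(v-u)$. For $\mathrm{Im}\,z\ge0$ the map $\Psi(z,u)=s_{\rm sc}(z+\sigma(u))$ sends the closed lower half of the unit disc into itself, so it has a fixed point $s(z)$.

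This equation is stable up to the real axis. With $\omega_u=z+\sigma(u)$ and $\rho_{\rm sc}$ the semicircle density,
$$h(u):=\frac1N\sum_c|f_c(u)|^2\int\frac{\rho_{\rm sc}(x)\,dx}{|\omega_u-x|^2}\le\frac{|\mathrm{Im}\,\Psi(z,u)|}{\gamma_{\max}^{-1}+|\mathrm{Im}\,u|},\qquad h(s)\le\frac{\gamma_{\max}}{1+\gamma_{\max}}. \tag{15}$$
The Cauchy–Schwarz inequality gives $|\Psi(z,u)-s|\le\sqrt{h(u)h(s)}\,|u-s|$. If $|u-\Psi(z,u)|\le1/\gamma_{\max}$, then $h(u)\le1$. In the opposite case we use $|\Psi-s|\le2$. In both cases
$$|u-s|\le C|u-\Psi(z,u)|. \tag{16}$$
In particular $s$ is unique. For $\ell\ge2$ we have $\mathrm{Im}\,\omega\ge cw$ and $|\partial_u\Psi(z,s)|\le h(s)$. By the implicit function theorem, $s$ is then analytic and bounded in a $cw$-neighbourhood of $\mathcal D$.

**Lemma 3.** *Let $\ell\to\infty$. On $\mathcal D_+$, both $s_N-s$ and $w(s_N-s)'$ are $O(\ell^{-1})$ in $L^2$ and $O_{\rm m}(\ell^{-3/4})$. For $\mathrm{Im}\,z\ge cw$ the same holds, with the same $\ell$, when (3) and (14) are formed with any subset of the channels.*

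*Proof.* Let $u(z)$ be the average of $s_N(z)$ over the $V_c$. By (5) and (11), the gradient of $s_N$ with respect to the standard Gaussian variables $\sqrt NV$ is at most
$$CN^{-3/2}\|\mathcal G\|_{HS}\|\mathcal G\|^{1/2}=O_{\rm m}(1/\ell).$$
The Gaussian Poincaré inequality in $L^p$ gives $s_N-u=O_{\rm m}(1/\ell)$.

Put $G_0=G(\omega_u)$. Since $\mathrm{Im}\,\omega_u\ge cw(1+|u|)^{-2}$, the two norm bounds of (11) hold for $G_0$ in the sense of $O_{\rm m}$. By Lemma 2 they also hold for $\mathcal G^c$. The resolvent identity and (7) give
$$N\big(s_N-s_H(\omega_u)\big)=\sum_c\Big[f_c(u)\,\frac{\mathrm{tr}\,\mathcal GG_0}N-f_c(q_c)\,V_c^\dagger\mathcal G^cG_0V_c\Big].$$
Write
$$t_c=N^{-1}\mathrm{tr}\,\mathcal G^cG_0,\qquad \xi_c=q_c-N^{-1}\mathrm{tr}\,\mathcal G^c,\qquad \hat\xi_c=V_c^\dagger\mathcal G^cG_0V_c-t_c .$$
These are $O_{\rm m}(1/w)$, $O_{\rm m}(\ell^{-1/2})$ and $O_{\rm m}(\ell^{-1/2}/w)$ respectively. Since $\mathcal G-\mathcal G^c$ has rank one, $q_c-u=\xi_c+O_{\rm m}(1/\ell)$ and $N^{-1}\mathrm{tr}\,\mathcal GG_0=t_c+O_{\rm m}(1/(\ell w))$. Now use the exact expansion
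$$f_c(q)=f_c(u)-f_c(u)^2(q-u)+f_c(u)^2f_c(q)(q-u)^2 .$$
The $c$-th bracket becomes $f_c(u)^2t_c\xi_c-f_c(u)\hat\xi_c+O_{\rm m}(\gamma_c/(\ell w))$. Its first two terms have zero average over $V_c$. Therefore
$$u-s_H(\omega_u)=O_{\rm m}(1/\ell).$$
Every estimate so far also holds for the $z$-derivative, with an extra factor $1/w$. This is because $\mathcal G'=-\mathcal G^2$, $G_0'=-\omega_u'G_0^2$, $\omega_u'=O_{\rm m}(1)$ and $f_c'=-f_c^2$.

By Lemma 2 and Markov's inequality, $|u|+w|u'|\le C$ outside a negligible event. On the remaining event $\omega_u$ lies in a fixed set $E+w\mathcal K$. By (8), the quantities $r=u-\Psi(z,u)$ and $wr'$ thus obey the bounds of the lemma. By (16), so does $u-s$. Differentiating the equations for $u$ and $s$ and subtracting gives, on the same event,
$$\big(1-\partial_u\Psi(z,s)\big)(u'-s')=r'+O(|u-s|/w).$$
This proves the bound for the derivative. ∎

In particular $\langle Q\rangle=-(2N/M)\,(\mathrm{Im}\,s+O(1/\ell))$ on $\mathcal D_+$.

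Exactly on the real axis, rare narrow resonances can dominate the averages. For example, if $M<N$, a real matrix with entries $\pm N^{-1/2}$ has an $M$-dimensional kernel with positive probability: repeat one row and column of an invertible sign matrix $M$ times. On this event the determinant identity behind (6) gives $MQ(0)=2\,\mathrm{tr}(Y_0^\dagger Y_0)^{-1}$, where $Y_0$ is the square block of $Y$ on the kernel. Hence $\langle Q(0)\rangle=\infty$. In the Gaussian ensembles level repulsion prevents this.

**Lemma 4.** *Let $H$ belong to the GOE or GUE, and let at least $\alpha+1$ of the $\gamma_c$ exceed a fixed positive number. Put $q(\zeta)=-\mathrm{Im}\,s_N(E+\zeta/N)$. There are $p>2$ and $A$ such that $\|q(i\eta_0)\|_{L^p}\le C\ell^A$ for $0\le\eta_0\le1$. If $\ell$ is bounded, then $q(i\eta_0)-q(0)\to0$ in $L^2$ as $\eta_0\to0$, uniformly in $N$ and the channels.*

*Proof.* Measure energies from $E$ in units of $1/N$. The effective Hamiltonian becomes $\mathrm{diag}(e_n)-i\hat Y\hat Y^\dagger$ with $\hat Y=\sqrt NY$. Denote its eigenvalues by $x_n-iy_n$, and let $y_*$ be the minimum of $1$ and the $y_n$ with $|x_n|\le2$. Put
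$$G_0=\mathrm{diag}(i-e_n)^{-1},\qquad Z=1+\|\hat Y^\dagger G_0\hat Y\|+\|G_0\hat Y\|_{HS}^2,\qquad J=\{n:|e_n|\le3\}.$$
Lemma 1 at scale $1/N$ and (6) show that $|J|=O_{\rm m}(1)$ and that $Z$ and $q(i)$ are $O_{\rm m}(\ell)$.

For $k=1,2$ let $d_k$ be the least diameter of $k+1$ levels in $J$. Let $\Theta_k$ be the least value of $|\hat Y^\dagger\psi|$ over unit vectors supported on at most $k$ indices of $J$. Both quantities are capped at $1$.

Take a resonance $\zeta=x-iy$ with $|x|\le2$, $y\le1$, and a unit eigenvector $\psi$. Then $u=\hat Y^\dagger\psi$ has $|u|^2=y$. Let $P$ project on the levels at distance less than $d_k/2$ from $x$; there are at most $k$ of them. Let $R$ be diagonal, equal to $(\zeta-e_n)^{-1}$ on the other levels and to $0$ on these. Entrywise, $|R|\le C|G_0|/d_k$ and $|R-G_0|\le C|G_0|^2/d_k$. The two vectors
$$(1-P)\psi=-iR\hat Yu,\qquad\hat Y^\dagger P\psi=u+i\hat Y^\dagger R\hat Yu$$
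therefore have length at most $CZ\sqrt y/d_k$. Either this number exceeds $\frac12$ or $|P\psi|\ge\frac12$. In both cases $\Theta_k\le CZ\sqrt y/d_k$, and so
$$y_*^{-1}\le CZ^2\,\Xi^{-2},\qquad\Xi=\max(d_1\Theta_1,d_2\Theta_2).$$

The least singular value of an $(\alpha+1)\times k$ Gaussian matrix is below $t$ with probability $O(t^{\beta(\alpha+2-k)})$. Hence
$$\Pr(\Xi\le t\mid H)\le C(1+|J|)^2\min\{(t/d_1)^3,(t/d_2)^2\}\le C(1+|J|)^2\,t^{2.1}d_1^{-0.3}d_2^{-1.8}.$$
The determinantal and Pfaffian formulae, with the bulk asymptotics of Hermite functions [19], show that the two- and three-point functions of the $e_n$ are bounded and Lipschitz on compact sets, uniformly in $N$. They vanish at coinciding points. Thus $\Pr(d_1\le t)\le Ct$ and $\Pr(d_2\le t)\le Ct^3$. Since $0.3+1.8/3<1$, Hölder's inequality gives $\Pr(\Xi\le t)\le Ct^{2.1}$. Consequently $\|y_*^{-1}\|_{L^a}\le C\ell^2$ for $1\le a<1.05$.

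The function $q$ is a sum of Lorentzians. Term by term, for $|x|\le1$,
$$q(x+i\eta_0)\le \frac{Cq(i)}{y_*},\qquad\int_{-1}^1q(x+i\eta_0)\,dx\le Cq(i),\qquad|q(i\eta_0)-q(0)|\le\frac{C\eta_0\,q(i)}{y_*^2}.$$
The first two bounds give $\int_{-1}^1\langle q(x+i\eta_0)^{2.04}\rangle dx\le C\ell^A$.

Moving $x$ is equivalent to shifting $H$ by $x/N$. For $|x|\le1$ the two Gaussian laws have relative densities $\exp(\pm\frac\beta2x\,\mathrm{tr}H+O(1))$, all of whose moments are bounded. Hölder's inequality now gives the first assertion with $p=2.02$. The third bound gives convergence in probability, and the first assertion upgrades it to $L^2$. ∎

## 4. The Zonal Polynomial Method

In this section $H$ is drawn from the Lorentzian ensemble, with density proportional to $|\det(\mu-H)|^{-(\beta N+2-\beta)}$, where $\mathrm{Im}\,\mu>0$. Then $U=(\bar\mu-H)(\mu-H)^{-1}$ belongs to Dyson's circular ensemble [20].

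Let $J_\nu$ be the Jack polynomial with parameter $\alpha$, which is the zonal polynomial for $\alpha=2$. We evaluate it on the eigenvalues of a matrix and put $\varphi_\nu=J_\nu/J_\nu(1_N)$. For a partition $\nu$ of $t$, whose boxes $(i,j)$ have arm lengths $a$ and leg lengths $l$, define
$$j_\nu=\prod(\alpha a+l+1)(\alpha a+l+\alpha),\qquad c_\nu=\prod_{(i,j)\ne(1,1)}\big(\alpha(j-1)-i+1\big),$$
$$n_\nu=\prod\Big(1-\frac{\alpha-1}{N+\alpha j-i}\Big),\qquad\Omega_t(\nu)=\frac{\alpha t\,c_\nu^2}{j_\nu}.$$

We use the following facts from [21, VI.10 and VII].

* The $J_\nu$ have nonnegative monomial coefficients. They are orthogonal, with squared norms $j_\nu$, for the scalar product in which the power sums $p_t$ are independent circular Gaussians of variance $\alpha t$.
* $p_t=\alpha t\sum_{\nu\vdash t}c_\nu J_\nu/j_\nu$. In particular $\sum_\nu\Omega_t(\nu)=1$.
* For partitions with at most $N$ rows, $\langle J_\nu(U)\overline{J_{\tilde\nu}(U)}\rangle=\delta_{\nu\tilde\nu}j_\nu n_\nu$. The other $J_\nu$ vanish in $N$ variables.
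* The average of $J_\nu(AkBk^{-1})$ over $k\in O(N)$ or $U(N)$ is $\varphi_\nu(A)J_\nu(B)$. Being polynomial, this identity holds for complex symmetric $A,B$ if $\beta=1$, and for all $A,B$ if $\beta=2$.

Such expansions were used for closed systems in [22,23], and (19) below is a form of the orthogonality relations on symmetric domains [24]. We apply them to the open Hamiltonian.

**Proposition 1.** *Let $\mathcal H=H-iW$, where $H$ is Lorentzian and $W\ge0$ is a fixed matrix of any rank, real if $\beta=1$. Put $r(z)=(z+iW-\mu)(z+iW-\bar\mu)^{-1}$. For every $N$ and all points of the upper half-plane,*
$$\langle\mathrm{tr}\,\mathcal G(z)\rangle=\mathrm{tr}\,(z+iW-\bar\mu)^{-1},\qquad\langle\delta\,\mathrm{tr}\,\mathcal G(z_1)\,\delta\,\mathrm{tr}\,\mathcal G(z_2)\rangle=0,$$
$$\big\langle\delta\,\mathrm{tr}\,\mathcal G(z_1)\,\overline{\delta\,\mathrm{tr}\,\mathcal G(z_2)}\big\rangle=\partial_1\partial_2^-\sum_{t\ge1}\frac\alpha t\sum_{\nu\vdash t}\Omega_t(\nu)\,n_\nu\,\varphi_\nu\big(r(z_1)r(z_2)^\dagger\big), \tag{17}$$
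*where $\nu$ has at most $N$ rows.*

*Proof.* By invariance we may take $W$ diagonal. One checks that
$$(\mu-\bar\mu)(z-\mathcal H)=(z+iW-\bar\mu)(1-rU)(\mu-H),$$
and $\|r\|<1$. Hence
$$\mathrm{tr}\,\mathcal G=\mathrm{tr}\,(z+iW-\bar\mu)^{-1}-\partial_z\sum_{t\ge1}\frac1t\,\mathrm{tr}\,(rU)^t . \tag{18}$$
Invariance under $U\to e^{i\theta}U$ gives the first two statements. Next, for diagonal $r_1,r_2$,
$$\big\langle J_\nu(r_1U)\overline{J_{\tilde\nu}(r_2U)}\big\rangle=\delta_{\nu\tilde\nu}\,j_\nu n_\nu\,\varphi_\nu(r_1r_2^\dagger). \tag{19}$$
Both sides are polynomials in $r_1$ and $\bar r_2$, so it suffices to take these matrices unitary. The substitution $U\to r_2^{-1/2}Ur_2^{-1/2}$ preserves the ensemble and replaces the pair $(r_1,r_2)$ by $(r_1r_2^\dagger,1)$. Averaging over conjugations of $U$ then proves (19). Expanding the power sums in (18) gives (17). ∎

For $W=0$, apply $n_\nu\le1$ to the $k$-th power of the series in (18), as in [23]. Its second moment is at most the Gaussian one, so that
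$$\langle|\delta\,\mathrm{tr}\,G(z)|^{2k}\rangle\le k!\,\big(\alpha/(2\,\mathrm{Im}\,z)^2\big)^k. \tag{20}$$

We now find the limit of (17). The factor $c_\nu$ vanishes unless $\nu$ consists of at most $\alpha$ rows and one column. Let $a_1\ge\dots\ge a_\alpha$ and $b$ be the limits of their lengths divided by $t$, so that $b+\sum a_i=1$.

For $\beta=2$ each of the $t$ hooks has weight $1/t$, and $\Omega_t$ tends to $d\Omega=db$. For $\beta=1$, $j_\nu$ is the hook product of the diagram with doubled rows. For $\nu=(\nu_1,\nu_2,1^{n-2})$ this gives
$$\Omega_t(\nu)=\frac{2t(n-1)(2\nu_1-2\nu_2+1)}{(2\nu_1+n-1)(2\nu_1+n-2)(2\nu_2+n-2)(2\nu_2+n-3)}\,\frac{(2\nu_1-2)!!\,(2\nu_2-3)!!}{(2\nu_1-1)!!\,(2\nu_2-2)!!}.$$
By Stirling's formula, $t^2\Omega_t$ tends to the density of
$$d\Omega=\frac{2b\,(a_1-a_2)\,da_1\,da_2}{\sqrt{a_1a_2}\,(2a_1+b)^2(2a_2+b)^2}.$$
Integrating over $a_1+a_2$ and putting $y^2=1-(a_1-a_2)^2$, we find the total mass $\int_0^12y^{-3}(\mathrm{artanh}\,y-y)\,dy=1$. No mass is lost, so $\Omega_t\to\Omega$ by Scheffé's lemma.

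Define
$$\Phi(x)=(1-bx)\prod_{i=1}^\alpha(1+\alpha a_ix)^{-1/\alpha},\qquad F(\tau)=\alpha\tau\int_{b\tau<1}\Phi(\tau)^{\alpha-1}\prod_{c=1}^M\Phi(T_c\tau)\,d\Omega . \tag{21}$$
Suppose that $t/N\to\tau$ and $b\tau<1$. The product defining $n_\nu$ then tends to $\Phi(\tau)^{\alpha-1}$. For fixed $M$, the theorem of Okounkov and Olshanski [25, Theorem 1.1] states that
$$\varphi_\nu(R_1,\dots,R_M,1,\dots,1)\to\prod_c\Phi\big((1-R_c)\tau\big)$$
uniformly for $|R_c|=1$. By the maximum principle the convergence is uniform for $|R_c|\le1$.

Choose $\mu=\bar s_*$ and $z_j=E+\zeta_j/\rho$, with $\zeta_j$ in a compact subset of the upper half-plane. Let the nonzero eigenvalues of $W$ tend to fixed numbers $\gamma_1,\dots,\gamma_M$. By (4), $r(z_1)r(z_2)^\dagger$ is the scalar $\exp[2\pi i(\zeta_1-\bar\zeta_2)/N+O(N^{-2})]$ times $\mathrm{diag}(R_1,\dots,R_M,1,\dots,1)$, where $R_c\to1-T_c\in[0,1)$.

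The $\zeta$-derivatives of the $R_c$ are $O(1/N)$, and $|\varphi_\nu|\le1$ on the polydisc. By Cauchy's estimate, the terms of (17) in which some $R_c$ is differentiated total $O(\rho^2/N)$. The remaining terms, divided by $\rho^2$, form a Riemann sum in $\tau=t/N$ dominated by $C\tau e^{-c\tau}$. Therefore
$$\rho^{-2}\big\langle\delta\,\mathrm{tr}\,\mathcal G(z_1)\,\overline{\delta\,\mathrm{tr}\,\mathcal G(z_2)}\big\rangle\to4\pi^2\int_0^\infty F(\tau)\,e^{2\pi i\tau(\zeta_1-\bar\zeta_2)}\,d\tau . \tag{22}$$

The same limit holds for the random matrix $W=YY^\dagger$ with fixed $M$ and $\gamma_c$. Its nonzero eigenvalues tend to the $\gamma_c$ in probability. The conditional mean of $\mathrm{tr}\,\mathcal G$ is $N/(z-\bar\mu)+O(M)$, and (6) and (20) give uniform integrability. For the same reasons $\langle s_N\rangle\to s_*$ and the one-sided covariance is $o(\rho^2)$.

## 5. The Correlation Function

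We return to Wigner matrices and assume one of the following conditions, with $\eta_0>0$ and $L$ fixed.

**(A)** $\eta_0/N\le\eta\le Lw$.

**(B)** $\eta=0$, $H$ belongs to the GOE or GUE, and at least $\alpha+1$ of the $\gamma_c$ exceed a fixed positive number.

**Theorem 1.** *In the model of sec. 2 let $E\in(-2,2)$ and $\sum_c\gamma_c=o(N)$, and assume (A) or (B). Then $\langle Q\rangle=(1+o(1))\,2\pi\rho/M$ and, uniformly for $|\varepsilon|\le Lw$,*
$$\frac{C_Q(E,\varepsilon)}{\langle Q\rangle^2}=2\int_0^\infty F(\tau)\,e^{-4\pi\rho\eta\tau}\cos(2\pi\rho\varepsilon\tau)\,d\tau+o(\ell^{-2}). \tag{23}$$
*At $\varepsilon=0$ the integral is of exact order $\ell^{-2}$.*

For $\beta=1$, substitute $\lambda_0=b\tau$ and $\lambda_{1,2}=2a_{1,2}\tau$, so that $2\tau=2\lambda_0+\lambda_1+\lambda_2$. The main term of (23) becomes
$$\int_0^1\!d\lambda_0\int_0^\infty\!\!d\lambda_1\int_0^\infty\!\!d\lambda_2\,\frac{\lambda_0(1-\lambda_0)|\lambda_1-\lambda_2|\;\tau^2e^{-4\pi\rho\eta\tau}\cos(2\pi\rho\varepsilon\tau)}{\prod_{i=1,2}\sqrt{\lambda_i(1+\lambda_i)}\,(\lambda_0+\lambda_i)^2}\prod_c\frac{1-T_c\lambda_0}{\sqrt{(1+T_c\lambda_1)(1+T_c\lambda_2)}}.$$
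For equal $T_c$ and $\eta=0$ this is the integral of [3]. The number of channels in (B) is the least possible, since for $M\le\alpha$ the integral in (23) diverges at $\varepsilon=\eta=0$. The example in sec. 3 shows that absorption cannot be dropped for general entries.

**Theorem 2.** *In the model of sec. 2 let $\sum_c\gamma_c\asymp N$, and assume (A) or (B). Let $s_j=s(z_j)$ solve (14), put $\chi_\pm=s_1s_2^\pm$, and define*
$$\Lambda_\pm=-\alpha\ln\Big[1-\chi_\pm-\frac{\chi_\pm}N\sum_cf_c(s_1)f_c(s_2)^\pm\Big]+(d-\alpha)\chi_\pm+\frac{\kappa_4}2\chi_\pm^2 . \tag{24}$$
*Then, uniformly for $E\pm\varepsilon/2$ in compact subsets of $(-2,2)$,*
$$M^2C_Q(E,\varepsilon)=2\,\mathrm{Re}\,\big[\partial_1\partial_2^-\Lambda_--\partial_1\partial_2^+\Lambda_+\big]+o(1). \tag{25}$$

We prove the two theorems together. By (1),
$$M^2C_Q=2N^2\,\mathrm{Re}\,\big\langle\delta s_N(z_1)\,[\delta s_N(z_2)^--\delta s_N(z_2)^+]\big\rangle. \tag{26}$$
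Passing to subsequences, we may suppose that $\ell$ is bounded or that $\ell\to\infty$. We treat (A) first.

**Bounded total coupling.** We compare $H$ with a Lorentzian matrix of size $\tilde N$ and parameter $\mu=\bar s_*$, whose quantities carry a tilde. The passage from point processes to their resolvents follows an idea of [26].

The rescaled levels $e_n=N(E_n-E)$ and $\tilde e_n=\tilde N(\tilde E_n-E)$ converge in law to the same sine process [13,19]. By Skorokhod's theorem we may let both sequences converge almost surely to one configuration. Label the levels by integers in increasing order, with $e_1$ the first positive one. Put $g_n(\zeta)=(\zeta-e_n)^{-1}$, and $g_n=0$ for unused labels.

By (8) and (20), in both ensembles $\sum g_n(\zeta)$ has bounded moments and
$$\limsup\Big\|\sum_ng_n(iy)-s_*\Big\|_{L^2}\le C/y\qquad(y\ge1).$$
Since $\sum_{|e_n|>y}e_n^{-2}\le2|\sum g_n(iy)|/y$, the Euclidean norm $|g-\tilde g|$ tends to zero in probability as $N,\tilde N\to\infty$. So does $\sum(g_n-\tilde g_n)$: use $g_n(\zeta)-g_n(iy)=(iy-\zeta)g_n(\zeta)g_n(iy)$ and then let $y\to\infty$. Both limits are locally uniform in $\mathrm{Im}\,\zeta>0$.

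Attach the same channels to both systems, using the same standard Gaussian variables $v_{nc}$, so that
$$K_{cc'}=\sqrt{\gamma_c\gamma_{c'}}\,\sum_n\bar v_{nc}v_{nc'}\,g_n(\zeta).$$
By (6),
$$|s_N-\tilde s_{\tilde N}|\le\Big|\sum(g_n-\tilde g_n)\Big|+\|\partial_\zeta K-\partial_\zeta\tilde K\|_{\rm tr}+\|K-\tilde K\|_{HS}\,\|\partial_\zeta\tilde K\|_{\rm tr}.$$
The average of the right side over $v$ is at most
$$C\ell^2\,(1+|g|^2+|\tilde g|^2)\Big(\Big|\sum(g_n-\tilde g_n)\Big|+|g-\tilde g|\Big).$$
This bound does not involve $M$. By (6), the moments of $s_N$ and $\tilde s_{\tilde N}$ are also bounded in terms of $\ell$ alone. Hence $s_N-\tilde s_{\tilde N}\to0$ in $L^2$, uniformly over all channel sets with bounded $\ell$.

Now keep $N$ and its channel set fixed and let $\tilde N\to\infty$. Equations (22) and (26) give (23), with an error that tends to zero as $N\to\infty$, uniformly in the channels.

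**Growing total coupling.** We claim that, whenever $\ell\to\infty$, uniformly on $\mathcal D_+$,
$$N^2\langle\delta s_N(z_1)\,\delta s_N(z_2)^\pm\rangle=\partial_1\partial_2^\pm\Lambda_\pm+o(w^{-2}). \tag{27}$$

First let $\mathrm{Im}\,z\ge cw$. We open the channels one at a time and follow the characteristics of (14), a device going back to Marchenko and Pastur [27]. The fluctuations then form a martingale, as for sample covariance matrices [28]. Covariances of a similar form occur for sums of independent Hermitian matrices [29].

Let $\mathcal H_c$ contain the first $c$ channels, with Green's function $\mathcal G_c$, and let $\mathcal L_c(z)=\mathrm{tr}\ln(z-\mathcal H_c)$. With $s=s(z)$ and $\omega=\omega(z)$, put
$$z^{(c)}=\omega-\frac1N\sum_{k\le c}f_k(s).$$
Then $z^{(0)}=\omega$, $z^{(M)}=z$ and $\mathrm{Im}\,z^{(c)}\ge\mathrm{Im}\,z$. The same number $s$ solves (14) for the first $c$ channels at the point $z^{(c)}$.

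For two points $z_1,z_2$ define
$$A=-\frac{s_1-s_2^\pm}{\omega_1-\omega_2^\pm}=\frac{\chi_\pm}{1-\chi_\pm},\qquad B_c=\frac1N\sum_{k\le c}f_k(s_1)f_k(s_2)^\pm .$$
By (15) and the Cauchy–Schwarz inequality, $|AB_c|\le\gamma_{\max}/(1+\gamma_{\max})$. We need the estimate
$$D_c:=\frac1N\mathrm{tr}\,\big[\mathcal G_c(z_1^{(c)})\,\mathcal G_c(z_2^{(c)})^\pm\big]=\frac A{1-AB_c}+o_{\rm m}(1/w). \tag{28}$$

For the upper sign, $-D_c$ is a divided difference of $N^{-1}\mathrm{tr}\,\mathcal G_c$, and $z_1^{(c)}-z_2^{(c)}=(\omega_1-\omega_2)(1-AB_c)$. So (28) follows from the derivative bound of Lemma 3, with error $O_{\rm m}(\ell^{-3/4}/w)$.

For the lower sign, take the trace of
$$\mathcal G(z_1)-\mathcal G(z_2)^\dagger=-\mathcal G(z_1)(z_1-\bar z_2+2iYY^\dagger)\mathcal G(z_2)^\dagger$$
for the $c$-channel system at the points $z_j^{(c)}$. Apply (7) to each channel, replace the quadratic forms by normalized traces, and restore the deleted channel. With Lemma 3 this gives
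$$s_1-\bar s_2=-D_c\Big[z_1^{(c)}-\overline{z_2^{(c)}}+\frac{2i}N\sum_{k\le c}\frac{\gamma_k}{(1+i\gamma_ks_1)(1-i\gamma_k\bar s_2)}\Big]+o_{\rm m}(1). \tag{29}$$
By the definition of $f_k$, the bracket equals $(\omega_1-\bar\omega_2)(1-AB_c)$. Its modulus is at least $cw$, and (28) follows.

At the point $z^{(c)}$ put $q=V_c^\dagger\mathcal G_{c-1}V_c$ and $\xi_c=q-N^{-1}\mathcal L_{c-1}'$. Then $\xi_c=O_{\rm m}(\ell^{-1/2})$, and $q-s=\xi_c+O_{\rm m}(\ell^{-3/4})$ by Lemma 3. Writing $f_c=f_c(s)$, Taylor's formula gives
$$\mathcal L_c-\mathcal L_{c-1}=\ln(1+i\gamma_cq)=\mathrm{const}+\frac{f_c}N\mathcal L_{c-1}'+f_c\xi_c-\frac12f_c^2\xi_c^2+O_{\rm m}(\gamma_c\ell^{-5/4}).$$

Now subtract the averages. Since $z^{(c-1)}=z^{(c)}+f_c/N$, Lemma 3 shows that
$$\delta\mathcal L_{c-1}(z^{(c)})+\frac{f_c}N\,\delta\mathcal L_{c-1}'(z^{(c)})=\delta\mathcal L_{c-1}(z^{(c-1)})+O_{\rm m}(\gamma_c\ell^{-7/4}).$$
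The average of $\xi_c^2$ over $V_c$ is $\alpha N^{-2}\mathrm{tr}\,\mathcal G_{c-1}^2$, which is deterministic up to $O_{\rm m}(\ell^{-7/4})$. The remaining parts of the terms $f_c^2\xi_c^2$ are martingale differences, and their sum is $O(\ell^{-1/2})$ in $L^2$. Summing over $c$, we obtain in $L^2$
$$\delta\mathcal L_M(z)=\delta\mathcal L_0(\omega(z))+\mathcal X(z)+O(\ell^{-1/4}),\qquad\mathcal X=\sum_cf_c\xi_c . \tag{30}$$

The martingale $\mathcal X$ is uncorrelated with every function of $H$. The conditional covariance of the two variables $\xi_c$ belonging to $z_1$ and $z_2$ is $\alpha D_c/N+O(\ell^{-2})$. By (28),
$$\langle\mathcal X(z_1)\mathcal X(z_2)^\pm\rangle=\alpha\sum_c\frac{A(B_c-B_{c-1})}{1-AB_c}+o(1)=-\alpha\ln(1-AB_M)+o(1),$$
since the steps $A(B_c-B_{c-1})$ are $O(\gamma_c/\ell)$.

All terms of (30) are analytic in $z$, so we may differentiate by Cauchy's formula. The derivatives of the two main terms are $O(1/w)$ in $L^2$, and (9) gives the covariance of the first. Because
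$$\Lambda_\pm=\Lambda^0(\chi_\pm)-\alpha\ln(1-AB_M),$$
this proves (27) for $\mathrm{Im}\,z_j\ge cw$, with $c>0$ arbitrary.

After multiplication by $w^2$, both $N^2\langle\delta s_N\,\delta s_N^\pm\rangle$ and $\partial_1\partial_2^\pm\Lambda_\pm$ are uniformly Lipschitz in $z_j/w$ on $\mathcal D_+$. For the first this is Lemma 3. For the second it follows from the continuation of $s$ beyond $\mathcal D$, together with $\mathrm{Im}\,\omega\ge c'w$ and $|1-AB_M|\ge c'$. Letting $c\to0$ proves (27) on $\mathcal D_+$. With (26), this is Theorem 2 under (A).

To finish Theorem 1, write the identity following (29), for $c=M$, as
$$1-\chi_--\chi_-B_M=-\frac{\chi_-\,(z_1-\bar z_2+i\Gamma)}{s_1-\bar s_2},\qquad\Gamma=\frac2N\sum_c\frac{\gamma_c}{(1+i\gamma_cs_1)(1-i\gamma_c\bar s_2)}. \tag{31}$$
If $w\to0$, then $s_j\to s_*$. Hence $\Gamma=\Gamma_W+o(w)$, where $\Gamma_W=\Sigma/(2\pi\rho)$ is the Weisskopf width and $\Sigma=\sum_cT_c$. By Cauchy's estimate, (26) and (27) reduce to
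$$\frac{C_Q}{\langle Q\rangle^2}=-\frac\alpha{2\pi^2\rho^2}\,\mathrm{Re}\,\frac1{(\varepsilon+i\Gamma_W+2i\eta)^2}+o(\ell^{-2}).$$
This is (23) with $F(\tau)$ replaced by $\alpha\tau e^{-\Sigma\tau}$.

The replacement is legitimate. We have $\ln\Phi(x)=-x+O(x^2)$ for small $x$, and $0\le\Phi(x)\le(1+\alpha x)^{-1/\alpha}$ for $0\le bx\le1$. By concavity of the logarithm, $F(\tau)\le\alpha\tau(1+\alpha\tau)^{-\Sigma/\alpha}$. Dominated convergence in the variable $\Sigma\tau$ gives
$$\int_0^\infty|F(\tau)-\alpha\tau e^{-\Sigma\tau}|\,d\tau=o(\ell^{-2}).$$
This proves (23) under (A). For every $\ell$ one has $F(\tau)\ge c\tau$ when $\tau\le c/\ell$, which gives the lower bound in the last assertion of Theorem 1.

**Real energies.** Assume (B). Suppose first that $\ell\to\infty$. By Lemma 2, outside a negligible event, $s_N$ changes by $O(\ell^{-2})$ when $\eta$ goes from $1/(N\ell)$ to $0$. By Lemma 4 and Hölder's inequality, the negligible event contributes $o(1/\ell)$ to the $L^2$ norm of the change in $\mathrm{Im}\,s_N$. Both theorems therefore follow from (27).

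If $\ell$ is bounded, apply (23) with $\eta=\eta_0/N$ and let $\eta_0\to0$. The left side converges uniformly in $N$ by Lemma 4. For $M=0$, $F$ is the form factor of the closed Gaussian ensemble and is at most $1$ [3,19]. In general, therefore,
$$F(\tau)\le\prod_c(1+\alpha T_c\tau)^{-1/\alpha}\le C(1+\tau)^{-1-1/\alpha},$$
and the integral converges uniformly as well. ∎

Finally we compare Theorem 2 with [3]. Take $\beta=1$, $\gamma_c=\gamma$, $M/N\to m$, $E=\varepsilon=0$ and $\eta\to0$. For small $m$, eq. (31) gives
$$\partial_1\partial_2^-\Lambda_-=\frac{2\,|1+i\partial_1\Gamma|^2}{\Gamma^2}+O(1),\qquad i\partial_1\Gamma=\frac{\gamma\Gamma s'(0)}{1+i\gamma s(0)},$$
while $\partial_1\partial_2^+\Lambda_+=O(1)$. Here $is(0)=1+O(m)$ and $s'(0)=\frac12+O(m)$. Moreover $\langle Q\rangle\to T/\Gamma$, where $T=4i\gamma s(0)/(1+i\gamma s(0))^2$ is the transmission coefficient at finite $m$. Hence
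$$\lim_{N\to\infty}\frac{M^2T^2}4\,\frac{C_Q(0,0)}{\langle Q\rangle^2}=1+\frac{2\gamma^2}{(1+\gamma)^3}\,m+O(m^2).$$
The saddle-point expression of [3] gives exactly $1$ for this ratio, so it is accurate only to leading order in $m$. The parameters $d$ and $\kappa_4$ enter the ratio no earlier than at order $m^2$.

## 6. Summary

We have found the time delay correlation function in the bulk for Wigner matrices coupled to Gaussian channels of bounded strength. As long as the total coupling is $o(N)$, it depends only on the symmetry class, the level density and the transmission coefficients. One integral then describes it, with an error small compared with its peak value, for fixed and for growing numbers of channels. When the total coupling is of order $N$, it is given by (25) and depends on the diagonal variance and the fourth cumulant of the entries.

For general entries these statements need an absorption of at least a fixed fraction of the level spacing. For the GOE and GUE they hold at real energies once three or two couplings, respectively, stay away from zero. The spectral edges, unbounded couplings and non-Gaussian channel amplitudes have not been treated.
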